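# How Long Must an Epoch Be? Locally Private Tracking of Evolving Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Joseph, Roth, Ullman and Waggoner showed that a rarely changing statistic can be tracked for $T$ epochs on a single local privacy budget, provided each user collects enough data per epoch to estimate that statistic alone. We ask how much data is needed when the statistic is an entire distribution over $d$ items, to be tracked within total variation distance $\alpha$.

Users need far less data than they would need to estimate the distribution. Over long horizons the optimal epoch length is $\Theta\big((\sqrt{d\log T}+\log T)/\alpha^2\big)$. Our protocol attains it with no assumption on subgroups and with a nearly optimal number of users. If distributions may also drift by $\rho$ between changes, the optimal length becomes $\tilde\Theta(\sqrt d/\alpha^2+d\rho/\alpha^2+d\rho^2/\alpha^4)$. Drift of a small constant fraction of the target error therefore forces epochs nearly linear in $d$. All lower bounds hold for fully interactive protocols.

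## 1 Introduction

Telemetry systems built on local differential privacy question the same devices again and again [EPK14, DKY17]. Joseph, Roth, Ullman and Waggoner [JRUW18] showed how to make one privacy budget last through such a deployment. In their model each of $n$ users draws $\ell$ samples in each of $T$ epochs, from a distribution that seldom changes. In their protocol THRESH, a user compares the current epoch with an earlier one and votes on whether the public estimate is stale. The number of users required grows only polylogarithmically with $T$.

The price is the epoch length $\ell$, which is how long the analyst waits to hear of a change. For a dictionary of $d$ items, Joseph et al. estimate each frequency to within about $1/\sqrt\ell$. An analyst who wants the frequency of every *set* of items needs accuracy in total variation, and obtaining this from the per-item guarantee takes $\ell\approx d^2/\alpha^2$. Having users learn their own distributions takes $\ell\approx d/\alpha^2$. Even the best test between the two epochs that a THRESH user consults takes $\Omega(d^{2/3})$ samples [CDVV14].

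It is not obvious that epochs must be long at all. A trusted curator with enough users can take $\ell=1$ and apply the sparse vector technique. In the local model too, the population may hold more than enough data in a single round. This paper determines the epoch length that local privacy requires.

### 1.1 Our Results and Techniques

We allow every user a distribution of her own. There are at most $k\ge1$ epochs at which these distributions change arbitrarily. Between changes, each may drift within a set of total variation diameter $\rho$. The case $\rho=0$ counts every change, as in [JRUW18]. After each epoch the analyst must publish the population's average distribution to within a small error $\alpha$. Section 3 gives the formal model.

Let $n_0=\tilde O(kd^2/(\alpha^2\varepsilon^2))$ be the number of users in Theorem 4.2. Tildes hide factors polylogarithmic in $ndT$.

**Theorem 1.1 (Optimal Epoch Length, Informal Version of Theorems 4.2 and 5.1).** *Let $\rho=0$ and $n_0\le n\le T^{0.99}$, with $T$ large. The shortest epoch that permits $\varepsilon$-locally private tracking has length*
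$$\ell=\Theta\left(\frac{\sqrt{d\log T}+\log T}{\alpha^2}\right).$$

Some upper limit on $n$ is needed, since a large enough population can supply fresh users in every epoch. Within the stated range, extra users shorten the epoch by at most a constant factor. The threshold $n_0$ is also nearly optimal for general populations, however long the epochs are (Theorem 5.3).

Joseph et al. remark that their protocol for bits can ignore small changes at an additive cost in accuracy. For whole distributions, ignoring small changes is much more expensive.

**Theorem 1.2 (The Price of Drift, Informal Version of Theorems 4.2, 5.1 and 5.2).** *Let $\rho\le c\alpha$ and $n_0\le n\le c\sqrt T/\varepsilon^2$, for a small constant $c$. The shortest epoch has length*
$$\ell=\tilde\Theta\left(\frac{\sqrt d}{\alpha^2}+\frac{d\rho}{\alpha^2}+\frac{d\rho^2}{\alpha^4}\right).$$

At $\rho=c\alpha$ this is $\tilde\Theta(d/\alpha^2)$, so each user must collect nearly enough data to learn the distribution alone. Both lower bounds on $\ell$ hold with one subgroup and one change. A single protocol, which knows neither $k$ nor $\rho$, gives both upper bounds.

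The protocol divides the work of detecting a change. Just after an update, no user knows her distribution well enough to notice a change, so the center pools weak evidence from fresh users. This is costly but brief. Afterwards each user has enough history to run a reliable test, and one small cohort can keep watch for the rest of the horizon.

The lower bounds show that in a typical epoch the transcript barely depends on that epoch's data. Shared drift complicates this, because it makes the users' data dependent. We prove a lemma that allows arbitrary dependence: over a long horizon, a protocol cannot reliably notice an epoch that looks normal to each user separately.

### 1.2 Related Work

The closest work is [JRUW18]. Erlingsson et al. [EFM+19] and Ohrimenko, Wirth and Wu [OWW22] track data whose *values* rarely change, whereas our samples are redrawn in every round. Testing with one cohort and publishing with another appears in LDP-IDS [RSY+22], which protects sliding windows. Locally private change-point detection [BY21, YCSG26] protects each observation separately.

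With several samples per user, locally private distribution learning is studied in [ALS23] and identity testing in [CGS25]. Repeating either with fresh users in every epoch takes $\Omega(T)$ users. Kent, Berrett and Yu [KBY24] find a phase transition for sparse means at logarithmically many samples per user, analogous to our $\log T$ term. We know of no earlier characterization of the epoch length for tracking in total variation.

Our two expressions are known as *non-private* sample complexities. The first is that of identity testing with failure probability $1/T$ [DGPP18]. The second is that of tolerant identity testing [CJKL22]. Our contribution is to show that they govern private tracking, although no reference distribution is given and many users may cooperate.

The protocol uses the two-sample statistic of [DGK+21] (see also [CS22]) and the domain splitting of [DK16]. That extra reference samples make two-sample testing cheaper is known [BV15, DK16]. We also use Hadamard estimation [ASZ19] and tree aggregation [DNPR10, EFM+19].

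The lower bounds use the construction of [Pan08] and moment matching [VV11, WY16, CJKL22]. Lemma B.1 is a form of the Hellinger decomposition used in [BGM+16, DR19, JMNR19]. Our orthogonality arguments are related to those of [Ull18, ACST23].

## 2 Local Differential Privacy

Users and a center exchange public messages over any number of rounds. Messages sent through epoch $t$ depend only on data received through epoch $t$. Public coins and published estimates count as messages of the center. We write proofs for countable sets of transcripts; in general one replaces probabilities by densities.

**Definition 2.1** ([JRUW18]). A protocol is *$\varepsilon$-locally differentially private* if the following holds for every user and every behavior of the other parties. Changing her entire input changes the probability of any event concerning her messages by a factor of at most $e^\varepsilon$.

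For a transcript prefix $\pi$, let $q_i(\pi,x_i)$ be the probability that user $i$ with input $x_i$ sends her messages in $\pi$ when fed the other messages of $\pi$. Define $q_0(\pi)$ likewise for the center. Then
$$\mathbb P[\pi\mid x]=q_0(\pi)\prod_{i=1}^n q_i(\pi,x_i),\qquad q_i(\pi,x_i)\le e^\varepsilon q_i(\pi,x_i').\tag{1}$$
The inequality follows by letting the other parties replay $\pi$.

Throughout, $d\ge2$, $0<\varepsilon\le1$, $0<\alpha<1$ and $0<\delta\le1/3$. The letters $c,C$ denote positive absolute constants that may vary between occurrences. For any two vectors, $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

## 3 Overview: The SENTRY Algorithm

A *population* specifies distributions $P_i^t$ on $[d]$ for $i\in[n]$ and $t\in[T]$. In epoch $t$, user $i$ receives $\ell$ samples from $P_i^t$, and all samples are independent. The target is $P^t=\frac1n\sum_iP_i^t$. Unlike [JRUW18], we hold distributions fixed within an epoch. Remark B.4 shows that some such condition is necessary for sublinear epochs.

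A population is *$(k,\rho)$-stable* if $[T]$ can be partitioned into at most $k+1$ intervals such that $\mathrm{TV}(P_i^t,P_i^{t'})\le\rho$ for all $i$ whenever $t,t'$ lie in the same interval. It is *homogeneous* if $P_i^t$ does not depend on $i$.

A protocol *$(\alpha,\delta)$-tracks* a population if, with probability at least $1-\delta$, the estimates $\tilde P^t$ published at the ends of the epochs all satisfy $\mathrm{TV}(\tilde P^t,P^t)\le\alpha$.

SENTRY runs in phases, each with three stages.

**The update.** Fresh users estimate the current distribution.

**The warm-up.** For a few epochs, fresh users report a noisy comparison between the current epoch and the first epoch of the phase. One report says little, but their average reveals a large change.

**The watch.** Two-sample testing is hard because unknown frequent items produce collisions that hide changes among rare items. After the warm-up, each user knows her frequent items and splits them into rare ones. She can then test reliably with about $\sqrt d$ samples. A standing cohort reports only the first time each member's test fires, so the privacy cost does not grow with the length of the watch.

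## 4 SENTRY: Tracking in Total Variation

### 4.1 The SENTRY Algorithm

Set $\Lambda=\ln(ndT/\delta)$, $r=\ell/6$, $J=\lfloor\log_2T\rfloor+1$, and
$$\varphi(x)=\frac{x^2}{x+8\sqrt{dr}+2d},\qquad G=\varphi\Big(\frac{r\alpha}2\Big),\qquad w=\Big\lceil\frac{100d\Lambda}r\Big\rceil,\qquad M(\tau)=\Big\lceil\frac{1280\Lambda}{\varepsilon^2\tau^2}\Big\rceil.$$

In each epoch a user draws three independent $\mathrm{Poi}(r)$ numbers. She takes three consecutive batches of these sizes from her samples, cutting them short if the samples run out. Call their count vectors $X_{i,1}^t,X_{i,2}^t,X_{i,3}^t$. For four count vectors define
$$Z(X,X';Y,Y')=\sum_vZ_v,\qquad Z_v=|X_v-Y_v|+|X'_v-Y'_v|-|X_v-X'_v|-|Y_v-Y'_v|.$$
Note that $|Z_v|\le X_v+X'_v+Y_v+Y'_v$, and that adding one sample changes $Z$ by at most $2$.

The center orders the users uniformly at random. It *recruits* a cohort by taking the next unused users in this order. If too few remain, it repeats its last estimate forever. A user accepts at most one assignment in her lifetime.

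**Algorithm 1 (Global Algorithm: SENTRY).** Call RESTART in epoch 1 and publish its estimate. In each later epoch $t$, with $s$ the epoch of the last restart:

1. If $t<s+w$, run POLL with tolerance $G/(16\ell)$ on $f_i=Z(X_{i,1}^s,X_{i,2}^s;X_{i,1}^t,X_{i,2}^t)/(2\ell)$. Call RESTART if the result is at least $G/(4\ell)$.
2. Otherwise:
   - If $t=s+w$, recruit $J$ *standing cohorts* of size $M(\alpha/(16J))$, numbered $0,\dots,J-1$. Cohort $j$ divides the epochs from $s+w$ onward into consecutive blocks of length $2^j$.
   - Each standing cohort with a block $I$ ending at $t$ answers POLL on $f_i=\mathbf 1\{\text{the first epoch } u\ge s+w \text{ with FLAG}(i,s,u)=1\text{ lies in }I\}$.
   - Write $[s+w,t]$ as a disjoint union of at most $J$ completed blocks. Call RESTART if their results sum to at least $\alpha/8$.
3. Publish the current estimate.

**Algorithm 2 (POLL).** The input is a tolerance $\tau$ and a local statistic $f_i\in[-1,1]$.

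1. Recruit $M(\tau)$ users, unless a standing cohort is answering.
2. Each member sends a random sign with mean $\varepsilon f_i/4$.
3. Return $4/\varepsilon$ times the average sign.

**Algorithm 3 (RESTART).** Let $d'$ be the least power of two with $d'\ge d$, and let $\mathsf H$ be a $d'\times d'$ Hadamard matrix.

1. Set $s$ to the current epoch and dismiss all standing cohorts.
2. For each row $j$, run POLL with tolerance $\alpha/(2\sqrt{d'})$ on $f_i=\mathsf H(j,v_i)$, where $v_i$ is user $i$'s first sample of the epoch. Call the result $y_j$.
3. Set the estimate to the first $d$ coordinates of $\mathsf H^\top y/d'$.

**Algorithm 4 (Local Subroutine: FLAG$(i,s,t)$).** Let $W=\{s,\dots,s+w-1\}$. Steps 1 and 2 are performed once per phase.

1. Let $K_v$ count item $v$ in the third batches of $W$, and let $K=\sum_vK_v$. Give $v$ a set of $m_v=1+\lfloor dK_v/\max(K,1)\rfloor$ copies.
2. Form two reference batches by keeping each sample of the first, respectively second, batches of $W$ independently with probability $1/w$.
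3. In the reference batches and the first two batches of epoch $t$, replace each sample by an independent uniformly chosen copy.
4. Return $1$ if $Z$, comparing the reference pair with the current pair, is at least $G/2$. Otherwise return $0$.

**Theorem 4.1.** *SENTRY is $\varepsilon$-locally differentially private on all inputs.*

*Proof Sketch:* At most one sign that a user ever sends is biased. See Appendix A. $\square$

### 4.2 Accuracy Guarantee

**Theorem 4.2.** *There is an absolute constant $A$ such that SENTRY $(\alpha,\delta)$-tracks every $(k,\rho)$-stable population whenever $\rho\le\alpha/A$,*
$$\ell\ge A\left(\frac{\sqrt{d\Lambda}+\Lambda}{\alpha^2}+\frac{d\rho}{\alpha^2}+\frac{d\rho^2}{\alpha^4}\right),\qquad\text{and}\qquad n\ge A(k+1)\frac{d^2\Lambda+\Lambda^4}{\alpha^2\varepsilon^2}.$$

*Proof Sketch:* The mean of $Z$ is at most $G/4$ at distance $\rho$ and at least $G$ at distance $\alpha/4$ (Lemmas A.1 and A.2). This gap suffices for the warm-up. After splitting, $Z$ concentrates well enough for one user to see the gap (Lemmas A.3 and A.4). Hence a phase ends only after a change, and it ends as soon as the estimate becomes inaccurate. Up to a constant factor, the whole warm-up uses no more users than one update. Appendix A has the details. $\square$

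## 5 Lower Bounds

In this section $d$ is even; otherwise discard one item. Every statement concerns an arbitrary $\varepsilon$-locally differentially private protocol.

### 5.1 Epoch Length

**Theorem 5.1.** *Let $\alpha\le1/10$ and $\lambda=\ln(T/(300n\varepsilon^2))>0$. If a protocol $(\alpha,1/3)$-tracks every homogeneous $(1,0)$-stable population, then*
$$\ell\ge\frac{\max\{\sqrt{d\lambda},\lambda\}}{25\alpha^2}.$$

*Proof Sketch:* Given the transcript, a user's posterior density differs from her prior by $O(\varepsilon)$ in $L^2$. The $T$ epochs correspond to orthogonal components of this difference, so most components are tiny. Detection then requires a likelihood ratio with a very large second moment. $\square$

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\rho\le\alpha\le1/32$ and $n\varepsilon^2\le c\sqrt T$. If a protocol $(\alpha,1/3)$-tracks every homogeneous $(1,\rho)$-stable population, then*
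$$\ell\ge\frac{c}{\ln^8(2nd)}\left(\frac{d\rho}{\alpha^2}+\frac{d\rho^2}{\alpha^4}\right).$$

*Proof Sketch:* In every epoch we draw a fresh distribution near uniform, chosen so that one user cannot tell it from a distribution far from uniform. Lemma B.3 shows that in some epoch the whole protocol cannot tell them apart either. $\square$

### 5.2 Number of Users

**Theorem 5.3.** *Let $\alpha\le1/60$, $1\le k\le T$ and $n\ge d/\alpha^2$. If a protocol $(\alpha,1/3)$-tracks every $(k,0)$-stable population, then $n\ge ckd^2/(\alpha^2\varepsilon^2)$, whatever the value of $\ell$.*

*Proof Sketch:* When each user's distribution is a point mass, long epochs do not help, and the protocol must solve $k$ independent estimation problems on one budget. $\square$

Full proofs are in Appendix B. We leave two gaps in Theorem 5.2: its logarithmic factor, and the range $\sqrt T\lesssim n\varepsilon^2\lesssim T$. Also, Theorem 5.3 uses heterogeneous users, and homogeneous populations may be trackable with fewer.

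## A Missing Proofs from Section 4

**Proof of Theorem 4.1.** A user is silent before her single assignment, so that assignment is independent of her input. Fix the assignment, her input, and the coins she uses to compute statistics. Her messages are now independent signs. At most one has nonzero mean, because her first flag lies in at most one of her blocks. That mean has magnitude at most $\varepsilon/4$.

Each finite sequence of messages therefore has probability between $1-\varepsilon/4$ and $1+\varepsilon/4$ times its probability under fair signs. This remains true after averaging over her coins, and for any rule by which the center dismisses her. Finally, $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$. $\square$

For the rest of this appendix, assume the hypotheses of Theorem 4.2. We first record what they imply about the parameters.

**Lemma A.1.** *For any constant $C_1$, if $A$ is large enough then*
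$$G\ge16r\rho,\qquad G\ge C_1\Big(\sqrt{\min\{r,r^2/d\}\Lambda}+\Lambda\Big),\qquad G\ge\frac{c\ell\alpha}{\sqrt d},\qquad w\le Cd.$$

*Proof.* By definition,
$$G\ge c\min\{r\alpha,\ r^{3/2}\alpha^2/\sqrt d,\ r^2\alpha^2/d\}.$$
Put $A'=A/6\ge1$. The three terms are at least $\sqrt{A'}\,r\rho$, using respectively $\rho\le\alpha/A$, $r\ge A'd\rho^2/\alpha^4$ and $r\ge A'd\rho/\alpha^2$. This gives the first claim.

Since $r\alpha^2\ge A'(\sqrt{d\Lambda}+\Lambda)$, the three terms are respectively at least $\sqrt{A'r\Lambda}$, $A'\sqrt{r\Lambda}$ and $A'r\sqrt{\Lambda/d}$. Also $\min\{r,r^2/d\}\ge\Lambda$. This gives the second claim.

Since $r\alpha^2\ge\sqrt d$, each term is at least $r\alpha/\sqrt d$. Finally, $r\ge\Lambda$ gives $w\le100d$. $\square$

Next we bound the mean of $Z$. Let $P,Q$ be distributions on at most $2d$ items. In the *Poisson experiment for $(P,Q)$* all counts are independent, with $X_v,X'_v\sim\mathrm{Poi}(a_v)$ and $Y_v,Y'_v\sim\mathrm{Poi}(b_v)$, where $a=rP$ and $b=rQ$. Write $\Delta_v=|a_v-b_v|$. The lower bound below is known up to constants [DGK+21, CS22], and we include a short proof.

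**Lemma A.2.** *In this experiment,*
$$\frac{\Delta_v^2}{\Delta_v+4\sqrt{\max(a_v,b_v)}+1}\le\mathbb EZ_v\le2\Delta_v,\qquad\varphi\big(2r\,\mathrm{TV}(P,Q)\big)\le\mathbb EZ\le4r\,\mathrm{TV}(P,Q).$$

*Proof.* Fix $v$, drop the subscript, and suppose $a\le b$. Expanding $|x-y|=\sum_{j\ge0}|\mathbf 1\{x\le j\}-\mathbf 1\{y\le j\}|$ gives the energy-distance identity $\mathbb EZ_v=2\sum_jF_j^2$, where
$$F_j=\mathbb P[\mathrm{Poi}(a)\le j]-\mathbb P[\mathrm{Poi}(b)\le j]=\int_a^b\mathbb P[\mathrm{Poi}(u)=j]\,du.$$
The $F_j$ lie in $[0,1]$ and sum to $\Delta$, which proves the upper bound.

By Chebyshev's inequality, the indices in $[a-2\sqrt b,\,b+2\sqrt b]$ contribute at least $3\Delta/4$ to $\sum_jF_j$. There are at most $\Delta+4\sqrt b+1$ of them, so Cauchy–Schwarz gives the lower bound.

To sum over $v$, use $\sum_v\Delta_v=2r\,\mathrm{TV}(P,Q)$, the inequality $\sum x_v^2/y_v\ge(\sum x_v)^2/\sum y_v$, and $\sum_v\sqrt{a_v+b_v}\le2\sqrt{dr}$. $\square$

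When $P$ has no frequent items, $Z$ concentrates for every $Q$.

**Lemma A.3.** *If also $\max_vP(v)\le4/d$, then $|Z-\mathbb EZ|\le\mathbb EZ/4+G/8$ with probability at least $1-2e^{-10\Lambda}$.*

*Proof.* The total count $S_v=X_v+X'_v+Y_v+Y'_v$ is Poisson with mean $\mu_v=2(a_v+b_v)$. We claim that for $|\theta|\le1$,
$$\mathbb Ee^{\theta(Z_v-\mathbb EZ_v)}\le\exp\big(C\theta^2\min\{\mu_v,\mu_v^2\}\big).\tag{2}$$

Suppose $\mu_v\le1$. We have $Z_v=0$ when $S_v\le1$, and $|Z_v|\le S_v$ always. Therefore
$$\mathbb Ee^{\theta Z_v}\le1+\theta\,\mathbb EZ_v+\theta^2\,\mathbb E\big[S_v^2e^{S_v}\mathbf 1\{S_v\ge2\}\big]\le\exp(\theta\,\mathbb EZ_v+C\theta^2\mu_v^2).$$

Suppose $\mu_v>1$. For a 2-Lipschitz function $f$ and independent $X,\tilde X\sim\mathrm{Poi}(a)$, Jensen's inequality and symmetry give
$$\mathbb Ee^{\theta(f(X)-\mathbb Ef(X))}\le\mathbb E\cosh\big(2\theta(X-\tilde X)\big)=e^{2a(\cosh2\theta-1)}\le e^{6a\theta^2}.$$
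Applying this to the four arguments of $Z_v$ in turn proves (2).

Let $\sigma^2=\sum_v\min\{\mu_v,\mu_v^2\}$. By (2) and a Chernoff bound, $|Z-\mathbb EZ|\le C(\sigma\sqrt\Lambda+\Lambda)$ with the stated probability.

If $r\ge d$, we use $\sigma^2\le4r$. If $r<d$, then $a_v\le4$ and $\mu_v\le\max\{8a_v,4\Delta_v\}$, so Lemma A.2 gives
$$\min\{\mu_v,\mu_v^2\}\le64a_v^2+16\min\{\Delta_v,\Delta_v^2\}\le64a_v^2+C\,\mathbb EZ_v.$$
Moreover $\sum_va_v^2\le4r^2/d$. In both cases $\sigma^2\le C(\min\{r,r^2/d\}+\mathbb EZ)$. By the AM–GM inequality, the deviation is at most
$$\mathbb EZ/4+C\big(\sqrt{\min\{r,r^2/d\}\Lambda}+\Lambda\big),$$
and Lemma A.1 finishes the proof. $\square$

Define *ideal batches* by giving users additional independent samples whenever they run out. For $K\sim\mathrm{Poi}(\ell/2)$,
$$\mathbb P[K>\ell]\le\mathbb E(K-\ell)_+\le\mathbb E2^{K-\ell}\le e^{-\ell/6}.\tag{3}$$
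Thus all real and ideal batches agree except with probability $nTe^{-\ell/6}$. Also, the expectation of a warm-up statistic $Z$ differs from its ideal value by at most $4e^{-\ell/6}\le G/16$.

We can now show that flags are reliable. The user's distribution is allowed to change during the warm-up.

**Lemma A.4.** *Fix $i$, $s$ and $t\ge s+w$, and let $\bar P_i=\frac1w\sum_{u=s}^{s+w-1}P_i^u$. With ideal batches, except with probability $(d+3)e^{-10\Lambda}$, FLAG$(i,s,t)$ is $0$ if $\mathrm{TV}(P_i^t,\bar P_i)\le\rho$, and is $1$ if $\mathrm{TV}(P_i^t,\bar P_i)\ge\alpha/4$.*

*Proof.* We have $K_v\sim\mathrm{Poi}(wr\bar P_i(v))$ and $wr\ge100d\Lambda$. By Chernoff bounds, except with probability $(d+1)e^{-10\Lambda}$, we have $K\le2wr$, and $K_v\ge wr\bar P_i(v)/2$ for all $v$ with $\bar P_i(v)\ge1/d$. On this event $\bar P_i(v)/m_v\le4/d$ for every $v$. Always $\sum_vm_v\le2d$.

Condition on such third batches. The other batches are independent of them. By Poisson thinning, they form the Poisson experiment for the split versions of $(\bar P_i,P_i^t)$. Splitting preserves total variation distance, and Lemma A.3 applies.

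In the close case $\mathbb EZ\le4r\rho\le G/4$, so $Z\le7G/16$. In the far case $\mathbb EZ\ge G$, so $Z\ge5G/8$. $\square$

The last lemma deals with the adaptive choice of polls.

**Lemma A.5.** *Except with probability $30ndT^2e^{-10\Lambda}$, every poll that is run returns a value within its tolerance of both $\frac1n\sum_if_i$ and $\frac1n\sum_i\mathbb Ef_i$. The tolerance of a standing cohort is $\alpha/(16J)$.*

*Proof.* A possible poll is specified by $s$ together with a Hadamard row, an epoch $t$, or a block. There are at most $5dT^2$ of them. Draw in advance every user's statistic and response for every possible poll. These are independent across users and independent of the random ordering.

Fix a poll and one of at most $n$ starting positions for its cohort. The cohort is a uniformly random set of size $M(\tau)\le n$, and the rescaled responses lie in $[-4/\varepsilon,4/\varepsilon]$. By Hoeffding's inequality for sampling without replacement, the cohort average is within $\tau/2$ of the average over all users, except with probability $2e^{-10\Lambda}$.

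Two further applications of Hoeffding's inequality, with and without conditioning on the $f_i$, put the latter average within $\tau/2$ of each target. Each fails with probability at most $2e^{-10\Lambda}$. Take a union bound. $\square$

**Proof of Theorem 4.2.** With probability at least $1-\delta$, all real and ideal batches agree, the conclusion of Lemma A.4 holds for all $(i,s,t)$, and the conclusion of Lemma A.5 holds. Assume this event. In particular, $2\ell$ times the result of a warm-up poll is within $G/8+G/16=3G/16$ of the average over users of the ideal expectation $\mathbb EZ_i$.

*There are at most $k+1$ phases.* Suppose $s<t$ lie in the same stable interval. If $t$ is in the warm-up, each $\mathbb EZ_i$ is at most $G/4$. The rescaled result is then at most $7G/16<G/2$, and there is no restart.

If $t$ is in the watch, convexity gives $\mathrm{TV}(P_i^u,\bar P_i)\le\rho$ for all $i$ and all $u\in[s+w,t]$. No user has flagged, the block results sum to at most $\alpha/16$, and again there is no restart. So at most one phase begins in each stable interval.

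*The users suffice.* An update uses $O(d^2\Lambda/(\alpha^2\varepsilon^2))$ users. By Lemma A.1, a warm-up consists of $O(d)$ polls of $O(d\Lambda/(\alpha^2\varepsilon^2))$ users each. The standing cohorts use $O(\Lambda^4/(\alpha^2\varepsilon^2))$ users. For large $A$, there are enough users for $k+1$ phases.

*Every estimate is accurate.* The update at epoch $s$ has $\ell_2$ error at most $\alpha/(2\sqrt{d'})$, and hence total variation error at most $\alpha/4$. Consider a later epoch $t$ of the same phase, at which no restart occurs.

If $t$ is in the warm-up, then $\mathrm{TV}(P^t,P^s)<\alpha/4$. Otherwise, since $\varphi$ is convex and increasing,
$$\frac1n\sum_i\mathbb EZ_i\ge\frac1n\sum_i\varphi\big(2r\,\mathrm{TV}(P_i^t,P_i^s)\big)\ge\varphi\big(2r\,\mathrm{TV}(P^t,P^s)\big)\ge G,$$
and the poll would have caused a restart. The error at $t$ is thus at most $\alpha/2$.

If $t$ is in the watch, all warm-up polls have passed. So $\bar P=\frac1n\sum_i\bar P_i$ is within $\alpha/4$ of $P^s$. The fraction of all users who have flagged by epoch $t$ is at most $\alpha/8+\alpha/16$. Every other user has $\mathrm{TV}(P_i^t,\bar P_i)<\alpha/4$. Hence $\mathrm{TV}(P^t,\bar P)\le\alpha/2$, and the error is at most $\alpha/4+\alpha/4+\alpha/2=\alpha$. $\square$

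## B Missing Proofs from Section 5

Write $N=n\varepsilon^2$ and $H^2(R,R')=\sum_\pi\big(\sqrt{R(\pi)}-\sqrt{R'(\pi)}\big)^2$, so that $\mathrm{TV}\le H$. Let $U$ be uniform on $[d]$. We begin by showing that the users' contributions to a transcript add up, even under full interaction.

**Lemma B.1.** *Let $Y_1,\dots,Y_n\ge-1$ be bounded random variables under $R$, with $\mathbb E\prod_{i\in I}(1+Y_i)=1$ for every $I\subseteq[n]$. If $R'$ has density $L=\prod_i(1+Y_i)$ with respect to $R$, then $H^2(R,R')\le11\sum_i\mathbb EY_i^2$.*

*Proof.* Let $S=\sum_iY_i$ and $V=\sum_iY_i^2$. The hypothesis for $|I|\le2$ gives $\mathbb ES=0$ and $\mathbb ES^2=\mathbb EV$. We claim that pointwise
$$\sqrt L\ge1+S/2-S^2/4-5V.$$
If $V\le1/4$, then $\ln(1+Y_i)\ge Y_i-Y_i^2$ for every $i$, so $\sqrt L\ge1+(S-V)/2$. If $V>1/4$, the right side of the claim is negative. Taking expectations gives $H^2=2(1-\mathbb E\sqrt L)\le10.5\,\mathbb EV$. $\square$

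Let $\Pi_\mu$ be the law of the transcript when the users' entire inputs are independent with law $\mu$. Define
$$g_i^\pi(x)=\frac{q_i(\pi,x)}{\mathbb E_{x'\sim\mu}\,q_i(\pi,x')}-1.$$

**Lemma B.2.** *In $L^2(\mu)$, the function $g_i^\pi$ has mean zero and $\|g_i^\pi\|^2\le3\varepsilon^2$. If $\mu'$ has density $L$ with respect to $\mu$, then*
$$H^2(\Pi_\mu,\Pi_{\mu'})\le11\sum_i\mathbb E_{\pi\sim\Pi_\mu}\langle g_i^\pi,L\rangle^2.$$

*Proof.* By (1), $|g_i^\pi|\le e^\varepsilon-1\le\sqrt3\,\varepsilon$. Also by (1), changing the input law to $\mu'$ for the users in $I$ multiplies the probability of $\pi$ by $\prod_{i\in I}(1+\langle g_i^\pi,L\rangle)$. Apply Lemma B.1. $\square$

For $z\in\{\pm1\}^{d/2}$ and $0<\gamma\le1/2$, let $Q_z(2j-1)=(1+\gamma z_j)/d$ and $Q_z(2j)=(1-\gamma z_j)/d$. Then $\mathrm{TV}(Q_z,U)=\gamma/2$.

**Proof of Theorem 5.1.** Take $\gamma=5\alpha$. Let $\mu$ make all samples uniform, and let $\mu_{t,z}$ use $Q_z$ in epoch $t$ instead. Through epoch $t$, the latter agrees with the $(1,0)$-stable population that switches permanently to $Q_z$.

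The event $\mathrm{TV}(\tilde P^t,U)\le\alpha$ therefore has probability at least $2/3$ under $\mu$ and at most $1/3$ under $\mu_{t,z}$. So $H^2(\Pi_\mu,\Pi_{\mu_{t,z}})\ge1/9$ for all $t,z$.

Let $L_z$ be the density of $Q_z^{\otimes\ell}$ with respect to $U^{\otimes\ell}$. The Gram kernel
$$\langle L_z,L_{z'}\rangle=\big(1+2\gamma^2\,z\cdot z'/d\big)^\ell$$
is nonnegative, and its average $\Gamma$ over uniform $z'$ does not depend on $z$. Its operator norm under the uniform measure is thus $\Gamma$. It follows that $\mathbb E_z\langle g,L_z\rangle^2\le\Gamma\|g\|^2$ for every function $g$ of one epoch. Using $1+x\le e^x$, and then either $z\cdot z'\le d/2$ or $\cosh x\le e^{x^2/2}$, we get
$$\ln\Gamma\le\min\{\ell\gamma^2,\ \ell^2\gamma^4/d\}.$$

Let $g_{i,t}^\pi$ be the conditional expectation of $g_i^\pi$ given the samples of epoch $t$. For different $t$ these functions are orthogonal, and Bessel's inequality gives $\sum_t\|g_{i,t}^\pi\|^2\le3\varepsilon^2$. Averaging Lemma B.2 over $t$ and $z$,
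$$\frac19\le\frac{11}T\sum_{i,t}\mathbb E_\pi\mathbb E_z\langle g_{i,t}^\pi,L_z\rangle^2\le\frac{33N\Gamma}T.$$
Hence $\ln\Gamma\ge\lambda$, and so $\ell\gamma^2\ge\max\{\lambda,\sqrt{d\lambda}\}$. $\square$

Lemma B.2 needs independent users. The next lemma does not.

**Lemma B.3.** *Let $\mathcal D_0,\mathcal D_1$ be arbitrary joint laws for one epoch's data of all users. Suppose that for each user their marginals are within $\eta$ in total variation. In world $0$, all epochs are drawn independently from $\mathcal D_0$. World $t$ is the same, except that epoch $t$ is drawn from $\mathcal D_1$. Then for some $t\in[T]$, the laws of the transcript through epoch $t$ in worlds $0$ and $t$ are within total variation distance*
$$C\sqrt{N(1+N)/T+N\eta}.$$

*Proof.* Fix any input $x^\circ$, and let
$$W_i^t=\frac{q_i(\pi_{\le t},x^\circ)}{q_i(\pi_{\le t},x_i)},\qquad Y_i^t=\frac{W_i^t}{W_i^{t-1}}-1.$$
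Given all the data, $W_i^t$ is the likelihood ratio for replacing user $i$'s input by $x^\circ$. It is therefore a martingale that starts at $1$, and by (1) it stays in $[e^{-\varepsilon},e^\varepsilon]$. Orthogonality of its increments gives $\sum_t\mathbb E(Y_i^t)^2\le C\varepsilon^2$. So there is an epoch $t$ with
$$\kappa:=\sum_i\mathbb E_0(Y_i^t)^2\le CN/T,$$
where $\mathbb E_0$ is expectation in world $0$. Fix this $t$ and write $Y_i=Y_i^t$. Note that $1+Y_i\in[e^{-2\varepsilon},e^{2\varepsilon}]$.

Let $\xi$ consist of the data and transcript before epoch $t$, and let $y=(y_i)$ be the data of epoch $t$. In both worlds $\xi$ has the same law and is independent of $y$. Let $R_y$ be the law of the messages of epoch $t$ given $(\xi,y)$. Let $R^\circ$ be their law given the same earlier transcript, when every user's input is $x^\circ$. Thus $R^\circ$ does not depend on $y$.

By (1), $dR^\circ/dR_y=\prod_i(1+Y_i)$. Every subproduct is a likelihood ratio with respect to $R_y$, for the run in which the corresponding users hold $x^\circ$. Likewise, the reciprocal of every subproduct is a likelihood ratio with respect to $R^\circ$. Lemma B.1 therefore applies in both directions and gives
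$$\mathbb E_0H^2(R_y,R^\circ)\le11\kappa,\qquad H^2(R_y,R^\circ)\le C\sum_i\psi_i,\quad\text{where }\psi_i=\mathbb E_{R^\circ}Y_i^2.\tag{4}$$

Each $\psi_i$ lies in $[0,C\varepsilon^2]$ and depends only on $\xi$ and $y_i$. This is what lets us work with single-user marginals. Since $R^\circ\le2R_y+2(\sqrt{R^\circ}-\sqrt{R_y})^2$ pointwise,
$$\psi_i\le2\,\mathbb E_{R_y}Y_i^2+C\varepsilon^2H^2(R_y,R^\circ).$$
Summing and using (4) gives $\mathbb E_0\sum_i\psi_i\le C\kappa(1+N)$. Passing to world $t$ increases this expectation by at most $CN\eta$.

So in both worlds $\mathbb EH^2(R_y,R^\circ)\le C(\kappa(1+N)+N\eta)$. In each world, the transcript is then within the claimed distance of the one obtained by drawing $\xi$ and continuing with $R^\circ$. The triangle inequality completes the proof. $\square$

**Remark B.4.** Suppose distributions could vary freely within an epoch, with only their epoch averages required to be stable. Let $\mathcal D_0$ give the users independent uniform strings, and let $\mathcal D_1$ give them all the same uniform string. Then $\eta=0$. Under $\mathcal D_1$ each round's distribution is a point mass, so the epoch average has support size at most $\ell$. By Lemma B.3, tracking with $\alpha<1/4$ and $N\le c\sqrt T$ would require $\ell>d/2$.

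**Proof of Theorem 5.2.** Let $D=\lceil C_2\ln(2nd)\rceil$ for a large constant $C_2$, and put
$$\gamma=16\alpha,\qquad B=8\gamma^2D^4/\rho\ \ge\ 128\gamma D^4.$$

First suppose $\rho d<24BD$. Then $\rho^2\le C\alpha^2D^5/d$, so $d\rho/\alpha^2+d\rho^2/\alpha^4\le CD^5\sqrt d/\alpha^2$. For small $c$ we have $\lambda\ge1$, and Theorem 5.1 gives the result. From now on assume $\rho d\ge24BD$.

*Matching moments.* For a polynomial $f$ of degree at most $D$, applying Markov's inequality for derivatives twice gives
$$\Big|\frac{f(\gamma)+f(-\gamma)}2-f(0)\Big|\le\frac{\gamma^2}2\sup_{[-\gamma,B]}|f''|\le\frac{2\gamma^2D^4}{B^2}\sup_{[-\gamma,B]}|f|.$$
By the Hahn–Banach and Riesz theorems, the functional inside the absolute value is represented on these polynomials by a signed measure $\nu_+-\nu_-$ on $[-\gamma,B]$ of norm at most $2\gamma^2D^4/B^2$. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $m\le\gamma^2D^4/B^2$. In particular $m\le1/100$ and $mB\le\rho/8$. The probability measures
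$$\sigma_0=\frac{\delta_0+\nu_+}{1+m},\qquad\sigma_1=\frac{(\delta_\gamma+\delta_{-\gamma})/2+\nu_-}{1+m}$$
have equal moments through degree $D$.

*The two priors.* For $b\in\{0,1\}$, draw $u_1,\dots,u_d$ independently from $\sigma_b$. Let $\bar u$ be their average, and set $P_u(v)=(1+u_v)/(d(1+\bar u))$. Then
$$\mathrm{TV}(P_u,U)=\frac{\sum_v|u_v-\bar u|}{2d(1+\bar u)}.$$

Call the draw *good* if the coordinates drawn from the component $\nu_\pm$ have total magnitude at most $\rho d/4$. For $b=1$, require also that each of $\gamma$ and $-\gamma$ occurs at least $d/3$ times.

The first condition concerns a sum of independent variables in $[0,B]$ with total mean at most $\rho d/8$. It fails with probability at most $e^{-\rho d/(24B)}\le e^{-D}$. The second fails with probability at most $2e^{-D}$ by Hoeffding's inequality, since $d\ge24BD/\rho\ge1000D$.

A good draw has $1/2\le1+\bar u\le2$. So $\mathrm{TV}(P_u,U)\le\rho/2$ if $b=0$, and $\mathrm{TV}(P_u,U)\ge\gamma/6=8\alpha/3$ if $b=1$. Let $\mathcal D_b$ draw $u$ conditioned on being good, and then give every user $\ell$ independent samples from $P_u$.

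*One user cannot distinguish them.* Put $\theta=4(\ell+4D)/d$. Suppose, for a contradiction, that $\theta B\le1/2$ or $\theta B^2\le1$. For a scalar $a$, let $p_a$ be the law $\mathrm{Poi}(\theta(1+a))$, and let $\bar p_b=\int p_a\,d\sigma_b(a)$. Let $e_j$ be the difference between the $j$th moments of $\sigma_0$ and $\sigma_1$. Then $e_j=0$ for $j\le D$, and $|e_j|\le2B^j$ always.

If $\theta B\le1/2$, comparing generating functions gives $p_a=\sum_j\frac{(\theta a)^j}{j!}\nabla^jp_0$, where $\nabla$ is the shift minus the identity. Since $\nabla$ has norm at most $2$ on $\ell_1$,
$$\|\bar p_0-\bar p_1\|_1\le\sum_{j>D}\frac{(2\theta)^j|e_j|}{j!}\le\frac2{D!}.$$

If $\theta B^2\le1$, we use the identity $\sum_xp_a(x)p_{a'}(x)/p_0(x)=e^{\theta aa'}$. With Cauchy–Schwarz it gives
$$\|\bar p_0-\bar p_1\|_1^2\le\sum_x\frac{(\bar p_0(x)-\bar p_1(x))^2}{p_0(x)}=\sum_{j>D}\frac{\theta^je_j^2}{j!}\le\frac4{D!}.$$

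In either case $\mathrm{TV}(\bar p_0^{\otimes d},\bar p_1^{\otimes d})\le de^{-D}$. Given $u$, independent counts with laws $p_{u_v}$ have total mean at least $2(\ell+4D)$, so their total is at least $\ell$ except with probability $e^{-D}$. When it is, ordering the counted items at random and keeping the first $\ell$ yields independent samples from $P_u$. After accounting for the conditioning on good draws, the single-user marginals of $\mathcal D_0$ and $\mathcal D_1$ are within $\eta=(d+6)e^{-D}$.

*Conclusion.* For small $c$ and large $C_2$, Lemma B.3 gives an epoch $t$ through which the transcripts of worlds $0$ and $t$ are at distance less than $1/3$.

World $0$ is a mixture of homogeneous $(0,\rho)$-stable populations. Through epoch $t$, world $t$ agrees with a mixture of homogeneous $(1,\rho)$-stable populations. So with probability at least $2/3$ in each world, $\mathrm{TV}(\tilde P^t,U)$ is at most $3\alpha/2$ in world $0$ and at least $5\alpha/3$ in world $t$. This is a contradiction.

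Therefore $\ell+4D>\max\{d/(8B),\,d/(4B^2)\}$. Since $d/(8B)\ge3D/\rho\ge8D$, the length $\ell$ is at least half of this maximum. Substituting $B=2048\alpha^2D^4/\rho$ proves the theorem. $\square$

**Proof of Theorem 5.3.** Take $\gamma=30\alpha$, and choose $z=(z^1,\dots,z^k)$ uniformly, with each $z^t\in\{\pm1\}^{d/2}$. For $t\le k$, let $P_i^t$ be the point mass at an independent draw $v_i^t\sim Q_{z^t}$. Freeze the distributions after epoch $k$. Every resulting population is $(k,0)$-stable. A user's input is determined by $(v_i^1,\dots,v_i^k)$, whose law we call $\mu_z$.

Flipping $z_j^t$ multiplies $\mu_z$ by a density $1+\zeta_{t,j}$. The functions $\zeta_{t,j}$ have mean zero. They are orthogonal in $L^2(\mu_z)$, because they have disjoint supports for equal $t$ and are independent for distinct $t$. Their squared norms are $8\gamma^2/(d(1-\gamma^2))\le11\gamma^2/d$. By Lemma B.2 and Bessel's inequality, the squared Hellinger distance caused by a flip, averaged over the $kd/2$ coordinates, is at most
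$$726\,N\gamma^2/(kd^2).\tag{5}$$

Now guess $z_j^t$ by the sign of $\tilde P^t(2j-1)-\tilde P^t(2j)$. The fraction of wrong guesses in epoch $t$ is at most $\|\tilde P^t-Q_{z^t}\|_1/\gamma$. Since $P^t$ is the empirical distribution of $n$ draws from $Q_{z^t}$, we have $\mathbb E\|P^t-Q_{z^t}\|_1\le\sqrt{d/n}\le\alpha$. The expected fraction of wrong guesses is therefore at most $1/3+3\alpha/\gamma=13/30$.

Any guessing rule has expected error fraction at least $(1-\bar\tau)/2$, where $\bar\tau$ is the average total variation distance caused by a flip. Hence $\bar\tau\ge2/15$, and (5) is at least $4/225$. This gives $n\ge ckd^2/(\alpha^2\varepsilon^2)$. $\square$
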